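# Noncritical Accumulation Points and Loss of Local Acceleration in Monitored Accelerated Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin extended the accelerated proximal gradient method (APG) to nonconvex problems by monitoring it with a proximal gradient step. They state that every accumulation point of their monotone and nonmonotone methods is critical, and that the $O(1/k^2)$ rate returns near a minimizer around which the problem is convex. We disprove the first statement for the nonmonotone method and the second for both methods, for every admissible choice of parameters with a common fixed stepsize. First, we construct a coercive semialgebraic $C^2$ function of three variables on which the nonmonotone method strictly decreases the objective while the gradient stays bounded away from zero at every second iterate. The proportion one half is the largest possible. Second, we construct convex losses in two variables with the capped-$l_1$ penalty on which both methods eventually reject every accelerated step. The error is then $\Theta(k^{-1/(1-2\theta)})$ for any prescribed Kurdyka-Łojasiewicz exponent $\theta\in(0,\frac12)$, so the upper bound of Li and Lin is attained. Both failures occur on open sets of initial points. We also show that every such failure has the same basic structure as our examples.

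## 1 Introduction

Many models in sparse and low rank learning combine a smooth loss with a nonconvex penalty, such as the capped-$l_1$ penalty, the Minimax Concave Penalty (MCP) or the Smoothly Clipped Absolute Deviation (SCAD). They lead to the problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=f(\mathbf x)+g(\mathbf x),\tag{1}$$

where $f$ is smooth and $g$ may be nonsmooth and nonconvex.

For convex $f$ and $g$, APG and its monotone version reduce the error at the rate $O(1/k^2)$ [2, 3]. Li and Lin [1] carried these methods over to (1). Their monotone APG (mAPG) compares each accelerated step with a proximal gradient step, called the monitor, and keeps the better one. Their nonmonotone APG (nmAPG) skips the monitor when a test of Zhang-Hager type [4] is passed. It was the faster of the two in their experiments and has been adopted in later work on sparse learning [5, 6].

Two conclusions of [1] go beyond its theorems. The abstract says that every accumulation point is critical, but for nmAPG, Theorem 4 of [1] treats only certain subsequences. The discussion after Theorem 2 of [1] says that local convexity gives an $O(1/k^2)$ rate near a local minimizer, but that theorem assumes global convexity. Table 1 summarizes the situation.

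Table 1: Results of [1] and of this paper, for a common fixed stepsize. KL stands for Kurdyka-Łojasiewicz.

| Question | Proved in [1] | This paper |
|---|---|---|
| Are the accumulation points of nmAPG critical? | Along certain subsequences | False along half of the iterates, and never more |
| Rate at a locally convex minimizer | $O(1/k^2)$ if $f,g$ are globally convex | $o(1/k)$, and no larger exponent is valid |
| Rate for KL exponent $\theta<\frac12$ | $O(k^{-1/(1-2\theta)})$ for mAPG | Attained by both methods |

Later positive results concern other algorithms. Without momentum, the Zhang-Hager rule gives critical accumulation points [7], and the whole sequence converges under the KL property [8]. Li et al. [9] proved KL rates for a momentum method with one proximal step per iteration. For piecewise convex penalties, and under further assumptions, Yang and Li [10] obtained an eventual $O(1/k^2)$ rate by projecting the extrapolated point onto the current convex piece.

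On the negative side, the heavy ball method with constant momentum can cycle [11, 12], and we borrow from [12] the idea of placing a cycle on a regular polygon. Bao et al. [13] constructed strongly convex problems on which a gradient restart never occurs. To our knowledge, no earlier example contradicts either conclusion of [1].

In this paper we construct such examples. The main obstacle for nmAPG is that its objective values always converge. A noncritical point of a cycle must therefore be approached almost exactly along a level set, although the momentum coefficient changes at every step. We obtain this precision from an attracting curve along which the cycle drifts. Our contributions are as follows.

1. We show that nmAPG can have noncritical accumulation points from an open set of initial points. This happens for a semialgebraic $f$ with $g=0$, and for a strongly convex $f$ with MCP or SCAD. We prove that every noncritical accumulation point is the midpoint of two critical ones, and we give a repair.
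2. We show that both methods can reduce to the proximal gradient method near a unique, locally convex global minimizer. We prove that acceleration can be lost at a locally convex limit only in this way.

## 2 Preliminaries

### 2.1 Basic Assumptions

As in [1], $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, $F$ is coercive, and $\mathbf x_0\in\operatorname{dom}g$. A point $\mathbf x$ is critical if $0\in\partial F(\mathbf x)$, where $\partial$ is the limiting subdifferential. We give the two stepsizes of [1] a common fixed value $\alpha\in(0,1/L)$. We write $T(\mathbf x)$ for any element of $\operatorname{prox}_{\alpha g}(\mathbf x-\alpha\nabla f(\mathbf x))$.

### 2.2 KL Inequality

In the convention of [1], $F$ has KL exponent $\theta\in(0,1]$ at $\mathbf x^*$ if there is $C>0$ such that

$$C\operatorname{dist}(0,\partial F(\mathbf x))\ge (F(\mathbf x)-F(\mathbf x^*))^{1-\theta}$$

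whenever $\mathbf x$ is near $\mathbf x^*$ and $F(\mathbf x)-F(\mathbf x^*)$ is small and positive. If this holds with $\theta<\frac12$ at the accumulation points, the values generated by mAPG converge at the rate $O(k^{-1/(1-2\theta)})$ [1, Theorem 3].

### 2.3 Review of the Monitored APGs

Both methods start from $\mathbf z_1=\mathbf x_1=\mathbf x_0$. They use $t_0=0$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ and $\beta_k=(t_{k-1}-1)/t_k$, and set

$$\mathbf y_k=\mathbf x_k+\frac{t_{k-1}}{t_k}(\mathbf z_k-\mathbf x_k)+\beta_k(\mathbf x_k-\mathbf x_{k-1}),\qquad \mathbf z_{k+1}=T(\mathbf y_k).\tag{2}$$

Then mAPG computes $\mathbf v_{k+1}=T(\mathbf x_k)$ and takes

$$\mathbf x_{k+1}=\begin{cases}\mathbf z_{k+1},&F(\mathbf z_{k+1})\le F(\mathbf v_{k+1}),\\ \mathbf v_{k+1},&\text{otherwise.}\end{cases}\tag{3}$$

The method nmAPG has further parameters $\delta>0$ and $\eta\in[0,1)$. It maintains

$$q_{k+1}=\eta q_k+1,\qquad c_{k+1}=\frac{\eta q_kc_k+F(\mathbf x_{k+1})}{q_{k+1}},$$

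with $q_1=1$ and $c_1=F(\mathbf x_1)$. If

$$F(\mathbf z_{k+1})\le c_k-\delta\|\mathbf z_{k+1}-\mathbf y_k\|^2,\tag{4}$$

it takes $\mathbf x_{k+1}=\mathbf z_{k+1}$, and we write $k\in\Omega_1$. Otherwise it uses (3), and we write $k\in\Omega_2$. For mAPG we put $\Omega_1=\emptyset$ and $\eta=0$.

Each iteration certifies one proximal step. Let $(\mathbf p_k,\mathbf p_k^+)$ be $(\mathbf y_k,\mathbf z_{k+1})$ for $k\in\Omega_1$ and $(\mathbf x_k,\mathbf v_{k+1})$ for $k\in\Omega_2$. The convergence analysis of [1] gives the following lemma. All proofs are in the Supplementary Material.

**Lemma 1.** *For both methods, $\{\mathbf x_k\}$ is bounded and $F(\mathbf x_{k+1})\le c_{k+1}\le c_k$. The values $F(\mathbf x_k)$ converge to a limit $F^*$, and $\|\mathbf p_k^+-\mathbf p_k\|\to0$. Every accumulation point of $\{\mathbf p_k\}$ is critical and has value $F^*$.*

## 3 Limits of the Monitored APGs

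In this section we first study the accumulation points of nmAPG and then the local rate of both methods.

### 3.1 Noncritical Accumulation Points

Suppose that iteration $k-1$ fails the test (4) but still selects $\mathbf z_k$ through (3), and that iteration $k$ passes the test. Then $\mathbf x_k$ belongs to neither certified step. The next theorem shows that this pattern can repeat forever.

**Theorem 1.** *Let $L>0$, $\alpha\in(0,1/L)$, $\delta>0$ and $\eta\in[0,1)$. There exist a coercive semialgebraic $C^2$ function $f:\mathbb R^3\to\mathbb R$ with $L$-Lipschitz gradient and a nonempty open set of initial points from which nmAPG, with $g=0$, satisfies:*

1. *$\mathbf x_{k+1}=\mathbf z_{k+1}$ and $F(\mathbf x_{k+1})<F(\mathbf x_k)$ for all $k\ge1$.*
2. *$\nabla f(\mathbf x_{2j})\to0$, but $\|\nabla f(\mathbf x_{2j+1})\|\ge1/\alpha$ for all large $j$. In particular, no accumulation point of $\{\mathbf x_{2j+1}\}$ is critical.*
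3. *$\dfrac{F(\mathbf x_{2j})-F(\mathbf x_{2j+1})}{F(\mathbf x_{2j+1})-F(\mathbf x_{2j+2})}\to\dfrac13$.*

The even iterates approach the vertices of a regular polygon, which are critical. The odd iterates approach the midpoints of its edges, where a nonzero gradient turns the trajectory. This is consistent with Theorem 4 of [1], which here covers only the even iterates.

By item 3, a rule that stops when the change in the objective first falls below a tolerance returns an odd iterate, for every sufficiently small tolerance. The output then has gradient norm at least $1/\alpha$. By item 1, the same sequence is generated by the usual APG, by the monotone APG of [3], and by APG with function value restart [14].

The phenomenon also occurs when the penalty is the only source of nonconvexity.

**Corollary 1.** *Let $g(\mathbf x)=\sum_{i=1}^3r(x_i)$, where $r:\mathbb R\to\mathbb R$ is bounded below. Assume that for some $\rho\in(0,L)$ the function $r(t)+\rho t^2/2$ is convex and $r''=-\rho$ on an open interval. Then for all $\alpha,\delta,\eta$ as in Theorem 1 there is a strongly convex semialgebraic $f$ with $L$-Lipschitz gradient such that, from a nonempty open set of initial points, no accumulation point of the odd iterates of nmAPG is critical.*

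MCP and SCAD satisfy these assumptions when their concavity parameter $\rho$ is smaller than $L$.

### 3.2 Structure of the Noncritical Points

The alternation and the midpoints in Theorem 1 are both forced.

**Theorem 2.** *Under the assumptions of Section 2.1, let $\{\mathbf x_k\}$ be generated by nmAPG, and let $\mathcal C$ be the set of critical points with value $F^*$. Then:*

1. *$\min\{\operatorname{dist}(\mathbf x_k,\mathcal C),\operatorname{dist}(\mathbf x_{k+1},\mathcal C)\}\to0$.*
2. *Every noncritical accumulation point is the midpoint of two distinct accumulation points in $\mathcal C$.*

Thus, asymptotically, at most half of the iterates can stay away from the critical set. Moreover, all accumulation points are critical if distinct critical points have distinct values. So the failure is stable under perturbation of the initial point, but it needs a special objective.

There is a simple repair. Whenever nmAPG selects $\mathbf z_{k+1}$ through (3), set $\mathbf x_{k+1}=T(\mathbf z_{k+1})$ instead. Then every accumulation point is critical, and the $O(1/k^2)$ rate for convex $f$ and $g$ is retained (see Section D).

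### 3.3 Convergence Rate near a Locally Convex Minimizer

A rejected point $\mathbf z_k$ still enters (2), with a weight that tends to one. Hence $\mathbf y_k$ can remain in a different basin from $\mathbf x_k$, and then convexity near $\mathbf x_k$ does not help. We show that this happens for the penalty used in the logistic regression experiment of [1].

**Theorem 3.** *Let $L,\alpha,\delta,\eta$ be as in Theorem 1, let $\theta\in(0,\frac12)$, and let $g(\mathbf x)=\lambda\sum_{i=1}^2\min(|x_i|,\tau)$ with $\lambda,\tau>0$. There is a convex $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient, semialgebraic if $\theta$ is rational, such that:*

1. *$F$ is coercive and has a unique global minimizer $\mathbf x^*$. The function $g$ is convex near $\mathbf x^*$, and $F$ has KL exponent $\theta$ at $\mathbf x^*$.*
2. *From a nonempty open set of initial points, both mAPG and nmAPG reject $\mathbf z_k$ for all large $k$, converge to $\mathbf x^*$, and satisfy*

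$$F(\mathbf x_k)-F(\mathbf x^*)=\Theta\big(k^{-1/(1-2\theta)}\big).\tag{5}$$

The exponent in Theorem 3 of [1] therefore cannot be improved for any $\theta<\frac12$. For $\theta<\frac14$ the rate (5) is slower than $1/k^2$, and its exponent tends to one as $\theta\to0$. The next theorem gives the matching upper bound and a condition under which local acceleration does hold.

**Theorem 4.** *Under the assumptions of Section 2.1, suppose that mAPG or nmAPG generates $\mathbf x_k\to\mathbf x^*$ and that $f$ and $g$ are convex on a ball around $\mathbf x^*$. Then $F(\mathbf x_k)-F(\mathbf x^*)=o(1/k)$. If $\mathbf x_k=\mathbf z_k$ for infinitely many $k$, then $F(\mathbf x_k)-F(\mathbf x^*)=O(1/k^2)$.*

## 4 Conclusions

We have determined how far two guarantees for the monitored APGs extend when the stepsize is fixed. For nmAPG, one of any two consecutive iterates is asymptotically critical, and the other need not be, even for smooth semialgebraic objectives. For both methods, local convexity at the limit gives the rate $o(1/k)$, and no larger exponent holds in general. We have not treated the line search versions in [1], and we do not know whether Theorem 1 holds in the plane.

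## References

[1] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NIPS, 2015.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sciences, 2009.

[3] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Processing, 2009.

[4] H. Zhang and W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optimization, 2004.

[5] Q. Yao, J. T. Kwok and X. Guo. Fast learning with nonconvex L1-2 regularization. arXiv:1610.09461.

[6] Q. Yao, J. T. Kwok, F. Gao, W. Chen and T.-Y. Liu. Efficient inexact proximal gradient algorithm for nonconvex problems. arXiv:1612.09069.

[7] A. De Marchi. Proximal gradient methods beyond monotony. arXiv:2211.04827.

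[8] C. Kanzow and L. Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka-Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376.

[9] Q. Li, Y. Zhou, Y. Liang and P. K. Varshney. Convergence analysis of proximal gradient with momentum for nonconvex optimization. ICML, 2017.

[10] Y. Yang and P. Li. Projective proximal gradient descent for a class of nonconvex nonsmooth optimization problems: fast convergence without Kurdyka-Łojasiewicz (KL) property. arXiv:2304.10499.

[11] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optimization, 2016.

[12] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Mathematical Programming, 2025.

[13] C. Bao, L. Chen, J. Li and D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546.

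[14] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. Foundations of Computational Mathematics, 2015.

[15] J. Carr. Applications of Centre Manifold Theory. Springer, 1981.

---

# Supplementary Material

## A Preliminaries

### A.1 Certified Steps

Put $\sigma=(1-\alpha L)/(2\alpha)>0$. For $\mathbf z=T(\mathbf y)$ and any $\mathbf x$, the definition of the proximal mapping and the smoothness of $f$ give

$$F(\mathbf z)+\sigma\|\mathbf z-\mathbf y\|^2\le g(\mathbf x)+f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle+\frac{\|\mathbf x-\mathbf y\|^2}{2\alpha}.\tag{6}$$

The following argument is that of [1].

**Proof of Lemma 1.** Assume $F(\mathbf x_k)\le c_k$, which holds for $k=1$. By (4), or by (6) with $\mathbf x=\mathbf y=\mathbf x_k$,

$$F(\mathbf x_{k+1})\le F(\mathbf p_k^+)\le c_k-\min(\delta,\sigma)\|\mathbf p_k^+-\mathbf p_k\|^2.\tag{7}$$

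Hence $F(\mathbf x_{k+1})\le c_{k+1}\le c_k$. So the iterates are bounded and $c_k$ decreases to a limit $F^*$. Since $q_k\le1/(1-\eta)$,

$$c_k-F(\mathbf x_{k+1})=q_{k+1}(c_k-c_{k+1})\to0.$$

By (7), both $F(\mathbf x_k)$ and $F(\mathbf p_k^+)$ tend to $F^*$, and $\|\mathbf p_k^+-\mathbf p_k\|\to0$.

Let $\mathbf p_k\to\bar{\mathbf x}$ along a subsequence. Lower semicontinuity and (6) with $\mathbf x=\bar{\mathbf x}$ give $F(\bar{\mathbf x})=F^*$. By optimality of the proximal step, $\partial F(\mathbf p_k^+)$ has an element of norm at most $(1/\alpha+L)\|\mathbf p_k^+-\mathbf p_k\|$. Closedness of the limiting subdifferential gives $0\in\partial F(\bar{\mathbf x})$. ∎

### A.2 Momentum on an Affine Function

We have $t_{k-1}^2=t_k^2-t_k$ and $t_k\ge(k+1)/2$ for $k\ge1$. With $s=1/t_k$, it follows that

$$\frac{t_{k-1}}{t_k}=\sqrt{1-s}\ge1-\frac2{k+1},\qquad \beta_k=\sqrt{1-s}-s\ge1-\frac4{k+1},\qquad \frac1{t_{k+1}}=\frac{2s}{s+\sqrt{4+s^2}}.\tag{8}$$

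Also $0\le\beta_k<1$ for $k\ge2$. Define $d_1=0$ and $d_{k+1}=\beta_kd_k+1$. Then $d_2=d_3=1$, and induction using (8) gives

$$(k-1)/5\le d_k\le k.\tag{9}$$

As long as $T$ acts as the translation by a vector $\alpha\mathbf e$ and the points $\mathbf z_k$ are selected,

$$\mathbf x_k-\mathbf x_{k-1}=\alpha d_k\mathbf e,\qquad \mathbf z_{k+1}-\mathbf v_{k+1}=\mathbf y_k-\mathbf x_k=\alpha\beta_kd_k\mathbf e.\tag{10}$$

If $F$ is affine with gradient $-\mathbf e$ on the region visited, then $F(\mathbf z_{k+1})\le F(\mathbf v_{k+1})$, so both methods do select $\mathbf z_{k+1}$.

### A.3 Cutoff Functions

Fix a semialgebraic $C^2$ function $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. By the product rule, the Hessian of $\chi(x/\rho)A(x)$ tends uniformly to zero in each of two cases:

- **(C1)** $A$ is affine and $\rho\to\infty$.
- **(C2)** $A$ is a polynomial without terms of degree less than three and $\rho\to0$.

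## B A Planar Cycle with Decreasing Values

We first construct the trajectory from a late time $K$ onward, for the unmonitored recursion

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\alpha\nabla P(y_k),\qquad k\ge K.\tag{11}$$

**Lemma 2.** *There is a compactly supported semialgebraic $C^2$ function $P:\mathbb R^2\to\mathbb R$ with $\|\nabla^2P\|\le L/4$ and the following property. For every sufficiently large even $K$ there is a nonempty open set $\mathcal O_K$ of pairs $(x_{K-1},x_K)$ from which the solutions of (11) are uniformly bounded and satisfy, for all even $k\ge K$ and $s=1/t_k$,*

$$P(x_k)-P(x_{k+1})=s^5+O(s^6),\qquad P(x_{k+1})-P(x_{k+2})=3s^5+O(s^6),\tag{12}$$

$$P(x_k)=O(s^4),\qquad \|\nabla P(x_k)\|+\|\nabla P(y_{k+1})\|=O(s^3),\qquad \|\nabla P(x_{k+1})\|\ge1/\alpha.\tag{13}$$

*The implied constants do not depend on $K$ or on the initial pair.*

**Proof.** We identify $\mathbb R^2$ with $\mathbb C$.

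*Step 1: the polygon.* Let

$$W(x)=\frac1\alpha\chi(x/\rho)\operatorname{Re}x+\frac h{2\alpha}\chi(8(x-1))|x-1|^2.$$

By (C1) we can fix $\rho\ge2$ and $h\in(0,\frac12)$ so that $\|\nabla^2W\|\le L/8$. Then $W(x)=\operatorname{Re}x/\alpha$ for $|x|\le\frac12$, and

$$x-\alpha\nabla W(x)=(1-h)(x-1)\quad\text{for }|x-1|\le\tfrac18.\tag{14}$$

For a large integer $N$ put

$$\omega=\frac{2\pi}N,\qquad \zeta=e^{i\omega},\qquad w=\frac1{\bar\zeta-1}=\frac{ie^{i\omega/2}}{2\sin(\omega/2)},\qquad R(x)=\zeta x+(1+\zeta)w.$$

The map $R$ is a rotation of order $N$, and $R(-w)=w$. The points $R^j(-w)$ are the vertices of a regular $N$-gon, and the points $R^j(0)$ are the midpoints of its edges. Any two of these $2N$ points are at distance at least $|w|$, which tends to infinity with $N$.

We take

$$P(x)=\sum_{j=0}^{N-1}P_0(R^{-j}x),\qquad P_0(x)=W(x)+E(x)+D(x+w).$$

The corrections $E$ and $D$, chosen below, are supported in $|x|\le\frac12$ and have Hessians of norm at most $L/8$. For large $N$ the pieces around different vertices and midpoints have disjoint supports, so $\|\nabla^2P\|\le L/4$. Near the origin, $D$ will equal $\ell^4$ for a real linear form $\ell$.

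*Step 2: the two-step map.* For $k=2j$ write

$$x_{k-1}=R^{j-1}(a),\qquad x_k=R^j(b-w),\qquad X=(a,b)\in\mathbb C^2.$$

Let $X^+=(a^+,b^+)$ be the corresponding pair at time $k+2$. Since $(\bar\zeta-1)w=1$,

$$R^{-j}y_k=1+(1+\beta_k)b-\beta_k\bar\zeta a-(1-\beta_k)\bar\zeta w.$$

The function $P$ is invariant under $R$. Hence, for small $X$ and $s$, (11) and (14) give

$$\begin{aligned}
a^+&=(1-h)\big[(1+\beta_k)b-\beta_k\bar\zeta a-(1-\beta_k)\bar\zeta w\big],\\
\hat b&=\bar\zeta\big[(1+\beta_{k+1})a^+-\beta_{k+1}b-(1-\beta_{k+1})w\big],\\
b^+&=\hat b-4\alpha\,\ell(\hat b)^3\nabla\ell,
\end{aligned}\tag{15}$$

where $y_{k+1}=R^{j+1}(\hat b-w)$. The correction $E$ does not appear in (15), because no extrapolated point meets its rotated supports.

By (8), the quantities $\beta_k$, $\beta_{k+1}$ and $S(s):=1/t_{k+2}$ are analytic functions of $s$ near zero, with

$$\beta_k,\ \beta_{k+1}=1-\tfrac32s+O(s^2),\qquad S(s)=s-s^2+O(s^3).$$

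So (15) is a real analytic map $X^+=\Phi(X,s)$ with $\Phi(0,0)=0$. Its derivative in $X$ at $(0,0)$ is the complex matrix

$$M=\begin{pmatrix}-(1-h)\bar\zeta&2(1-h)\\-2(1-h)\bar\zeta^2&(3-4h)\bar\zeta\end{pmatrix}.$$

The eigenvalues of $M$ are $\bar\zeta\nu$, where $\nu^2-(2-3h)\nu+(1-h)=0$. The discriminant $h(9h-8)$ is negative, so both eigenvalues have modulus $\sqrt{1-h}<1$.

*Step 3: an approximately invariant curve.* As in the usual approximation of a center manifold [15], we seek

$$\Gamma(s)=(a(s),b(s))=\sum_{n=1}^5\Gamma_ns^n\quad\text{with}\quad\Phi(\Gamma(s),s)=\Gamma(S(s))+O(s^6).\tag{16}$$

Comparing coefficients of $s^n$ expresses $(I-M)\Gamma_n$ in terms of $\Gamma_1,\dots,\Gamma_{n-1}$. Since $I-M$ is invertible, (16) has a unique solution for each choice of $\ell$.

The cubic term in (15) enters only for $n\ge3$, so $\Gamma_1$ and $\Gamma_2$ do not depend on $\ell$. The rest of (15) is linear in $(a,b,w)$. Therefore $\Gamma_1/w$ and $\Gamma_2/w$ are analytic functions of $\omega$ that extend to $\omega=0$. At $\omega=0$, the pair $\Gamma_1/w=(a_1,b_1)$ solves

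$$a_1=(1-h)(2b_1-a_1-\tfrac32),\qquad b_1=2a_1-b_1-\tfrac32.$$

This gives the nonzero real numbers $a_1=-3(1-h)/h$ and $b_1=a_1-\frac34$. Since $w=i/\omega+O(1)$, we obtain, as $\omega\to0$,

$$\operatorname{Re}a'(0)=O(1),\qquad|\operatorname{Im}a'(0)|=\Theta(1/\omega),\qquad a''(0)=O(1/\omega),\qquad b'(0)\ne0.\tag{17}$$

Choose $\ell(x)=\operatorname{Re}(x/b'(0))$. By (C2), we can cut off $\ell^4$ in a small disc to obtain $D$ with the required support and Hessian bound. The curve $\Gamma$ is now determined. Put $\psi(s)=\ell(b(s))^4$. Then

$$\psi(s)=s^4+O(s^5),\qquad\psi(S(s))=\psi(s)-4s^5+O(s^6).\tag{18}$$

*Step 4: the values near the midpoints.* Let $A(s)=a(S(s))$. Then $A'(0)=a'(0)$ and $A''(0)=a''(0)-2a'(0)=O(1/\omega)$. Since $\operatorname{Im}A'(0)\ne0$, the function $\operatorname{Im}A$ is locally invertible. So there is a real polynomial $Q$ of degree at most five such that

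$$\operatorname{Re}A(s)-Q(\operatorname{Im}A(s))=\alpha\big(\psi(s)-s^5\big)+O(s^6).\tag{19}$$

The right side is $O(s^4)$. Thus $Q(0)=0$ and, by (17),

$$Q'(0)=\frac{\operatorname{Re}A'(0)}{\operatorname{Im}A'(0)}=O(\omega),\qquad Q''(0)=\frac{\operatorname{Re}A''(0)-Q'(0)\operatorname{Im}A''(0)}{(\operatorname{Im}A'(0))^2}=O(\omega).$$

Split $Q=Q_{\le2}+Q_{\ge3}$ by degree and set

$$E(x)=-\frac1\alpha\chi(4x)Q_{\le2}(\operatorname{Im}x)-\frac1\alpha\chi(x/\rho')Q_{\ge3}(\operatorname{Im}x).$$

We now fix $N$ so large that the preceding requirements hold and the first term has Hessian of norm at most $L/16$. By (C2), the same bound holds for the second term when $\rho'\le\frac14$ is small. This completes the definition of $P$. Near the origin,

$$P(x)=\big(\operatorname{Re}x-Q(\operatorname{Im}x)\big)/\alpha,\qquad\text{so}\qquad\|\nabla P(x)\|\ge1/\alpha.\tag{20}$$

*Step 5: an invariant tube.* The spectral radius of $M$ is less than one. So there are a norm $\|\cdot\|_*$ and $\kappa<1$ such that $\Phi(\cdot,s)$ is $\kappa$-Lipschitz on a fixed ball around zero for all small $s$.

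Let $C_0s^6$, with $C_0>0$, bound the error in (16) in this norm, and put $C_1=2C_0/(1-\kappa)$. If $\|X-\Gamma(s)\|_*<C_1s^6$ and $s$ is small, then

$$\|X^+-\Gamma(S(s))\|_*<(\kappa C_1+C_0)s^6=\tfrac{1+\kappa}2C_1s^6\le C_1S(s)^6.$$

Define $\mathcal O_K$ by the inequality $\|X-\Gamma(1/t_K)\|_*<C_1t_K^{-6}$. For large even $K$, induction shows that (15) remains valid and that $X=\Gamma(s)+O(s^6)$ at every even $k\ge K$. By (18)–(20),

$$P(x_k)=\psi(s)+O(s^6),\quad P(x_{k+1})=\psi(s)-s^5+O(s^6),\quad P(x_{k+2})=\psi(s)-4s^5+O(s^6).$$

This gives (12) and the first estimate in (13). The second follows from $b,\hat b=O(s)$ and $D=\ell^4$. The third follows from (20). ∎

## C Noncritical Accumulation Points

The algorithm starts at rest, whereas Lemma 2 needs a particular velocity at time $K$. We use a third coordinate to pass in a single step from an affine region to a region where the objective equals $P$.

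**Proof of Theorem 1.** Write $\mathbf x=(x,u)\in\mathbb R^2\times\mathbb R$. Fix a semialgebraic $C^2$ function $H:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac12,\infty)$. Let $G(t)=(1-H(t))(1-t)\ge0$.

*Choice of $K$.* Take a large even $K$ and put $d=d_K$. By (8) and (9), we may assume that $d>3$, $\beta_K>\frac12$ and $\sup|G''|/(\alpha d)\le L/4$.

For even $k\ge K$, (13) gives

$$P(x_k-\alpha\nabla P(x_k))=P(x_k)+O(s^6),\qquad|x_{k+2}-y_{k+1}|^2=O(s^6).$$

By (12), we may therefore also assume that every trajectory from $\mathcal O_K$ satisfies, for all even $k\ge K$,

$$P(x_{k+1})<P(x_k-\alpha\nabla P(x_k))\le P(x_k)<1,\tag{21}$$

$$P(x_{k+2})<P(x_{k+1})-\delta|x_{k+2}-y_{k+1}|^2.\tag{22}$$

*The function.* Fix $(x',x'')\in\mathcal O_K$ and let $e=(x''-x')/(\alpha d)$. Consider the planar path with increments $\alpha d_ke$, $k\le K$, that ends with $x_{K-1}=x'$ and $x_K=x''$. Take an open disc containing this path and $x''+\alpha e$.

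By (C1), there is a compactly supported semialgebraic $C^2$ function $\Lambda$ with $\|\nabla^2\Lambda\|\le L/4$ that, on this disc, is affine with gradient $-e$ and exceeds $1$. For $V>0$ let

$$f_0(x,u)=(1-H(u/V))\Lambda(x)+H(u/V)P(x)+\frac{V^2}{\alpha d}G(u/V).$$

As $V\to\infty$, the Hessian of $f_0$ differs uniformly by $O(1/V)$ from a block diagonal matrix of norm at most $L/4$. Fix $V$ so that $\|\nabla^2f_0\|\le L/2$.

The function $f_0$ is bounded below and equals $P(x)$ for $u>V/2$. For $x$ in the disc and $u<V/3$, it exceeds $1$ and is affine with gradient $-\mathbf e$, where $\mathbf e=(e,V/(\alpha d))$.

*The first $K$ iterations.* Choose $\mathbf x_0$ so that the path (10) has $\mathbf x_K=(x'',0)$. All points used in iterations $k<K$ lie in the affine region. So nmAPG follows this path, with strictly decreasing values.

At iteration $K$, the third coordinate of $\mathbf v_{K+1}$ is $V/d<V/3$, while that of $\mathbf y_K$ is $\beta_KV>V/2$. By (21), $f_0(\mathbf z_{K+1})<1<f_0(\mathbf v_{K+1})$. Hence $\mathbf z_{K+1}$ is selected and the value decreases again.

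A small change of $\mathbf x_0$ translates the path up to time $K$. Since $\mathcal O_K$ is open, these conclusions hold, with $(x_{K-1},x_K)\in\mathcal O_K$, on a small open ball of initial points.

*The remaining iterations.* Suppose that $k>K$ and that the points $\mathbf z_j$ have been selected up to time $k$. The third coordinate has kept increasing, so the objective is $P$ at all points of iteration $k$, and the planar coordinates follow (11).

- If $k$ is even, then $F(\mathbf z_{k+1})<F(\mathbf v_{k+1})$ by (21). So $\mathbf z_{k+1}$ is selected whether or not (4) holds.
- If $k$ is odd, then (4) holds by (22) and $c_k\ge F(\mathbf x_k)$. So $\mathbf z_{k+1}$ is selected.

Items 1–3 now follow from (12), (13), (21) and (22).

*Coercivity.* For $k\ge K$ we have $u_{k+1}-u_k=\beta_k(u_k-u_{k-1})>0$. Hence $u_{k-1}+t_{k-1}(u_k-u_{k-1})$ is constant, and $u_k$ is bounded. So all points $\mathbf x_k,\mathbf y_k,\mathbf z_k,\mathbf v_k$ of all these trajectories lie in one bounded set. Let

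$$f(\mathbf x)=f_0(\mathbf x)+\epsilon(1-\chi(\mathbf x/\rho''))\|\mathbf x\|^2,$$

with $\rho''$ so large that the added term vanishes near the closure of this set. Its Hessian is $O(\epsilon)$ uniformly in $\rho''$, so it has norm at most $L/2$ for small $\epsilon>0$. Then $f$ is coercive and the trajectories are unchanged. ∎

**Proof of Corollary 1.** Let $J$ be the interval on which $r''=-\rho$. Let $\tilde g$ be the quadratic function that agrees with $g$ on $J^3$. Put

$$\alpha'=\frac\alpha{1-\alpha\rho},\qquad L'=\min\{\rho/2,\,L-\rho\}.$$

Then $\alpha'L'<1$. Let $\tilde f$ be given by Theorem 1 for the parameters $L',\alpha',\delta,\eta$.

The substitution $\tilde f\mapsto\epsilon^2\tilde f((\cdot-\mathbf m)/\epsilon)$ preserves the Hessian bound and the outcomes of (3) and (4), and it rescales the trajectories. So we may assume that all points $\mathbf x_k,\mathbf y_k,\mathbf z_k,\mathbf v_k$ lie in a compact subset of $J^3$.

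Set $f=\tilde f-\tilde g$. Its Hessian lies between $\frac\rho2I$ and $LI$, and $F=\tilde f$ on $J^3$. If $\mathbf z=\mathbf y-\alpha'\nabla\tilde f(\mathbf y)$ belongs to $J^3$, then

$$\mathbf z-\mathbf y+\alpha\nabla f(\mathbf y)+\alpha\nabla g(\mathbf z)=(1-\alpha\rho)(\mathbf z-\mathbf y)+\alpha\nabla\tilde f(\mathbf y)=0.$$

The proximal subproblem is strongly convex, so $\mathbf z=T(\mathbf y)$. Thus nmAPG on $f+g$ reproduces the trajectories of Theorem 1. At their accumulation points, $\partial F=\{\nabla\tilde f\}$. ∎

## D Structure of the Noncritical Points

**Proof of Theorem 2.** For every $k$, either $\mathbf x_k=\mathbf p_k$ or $\mathbf x_{k+1}=\mathbf p_k^+$. So item 1 follows from Lemma 1.

Let $\mathbf x_k\to\bar{\mathbf x}$ along a subsequence, where $\bar{\mathbf x}$ is not critical. By Lemma 1, for all large $k$ in this subsequence, $\mathbf x_k$ differs from both $\mathbf p_k$ and $\mathbf p_{k-1}^+$. Hence $k\in\Omega_1$, $k-1\in\Omega_2$ and $\mathbf x_k=\mathbf z_k$. It follows that

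$$\mathbf p_{k-1}=\mathbf x_{k-1},\qquad\mathbf p_k=\mathbf x_k+\beta_k(\mathbf x_k-\mathbf x_{k-1}),\qquad\mathbf p_k^+=\mathbf x_{k+1}.$$

Pass to a further subsequence with $\mathbf x_{k-1}\to\mathbf x'$. Since $\beta_k\to1$, both $\mathbf p_k$ and $\mathbf x_{k+1}$ tend to $\mathbf x''=2\bar{\mathbf x}-\mathbf x'$. By Lemma 1, $\mathbf x',\mathbf x''\in\mathcal C$. They are distinct because $\bar{\mathbf x}\notin\mathcal C$. ∎

**The repair.** At a modified iteration, take $(\mathbf p_k,\mathbf p_k^+)=(\mathbf z_{k+1},\mathbf x_{k+1})$. Since $F(\mathbf z_{k+1})\le F(\mathbf v_{k+1})\le c_k$, inequality (7) and Lemma 1 still hold. Now $\mathbf x_{k+1}=\mathbf p_k^+$ for every $k$, so every accumulation point is critical.

For convex $f$ and $g$, the rate follows from the inequality $\mathcal E_{k+1}\le\mathcal E_k$ in the proof of Theorem 4 below. Of the update rule, that inequality uses only (2) and $F(\mathbf x_{k+1})\le F(\mathbf z_{k+1})$, and both are preserved.

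## E Convergence Rate near a Locally Convex Minimizer

**Proof of Theorem 3.** Let $r(t)=\lambda\min(|t|,\tau)$, $B=\tau+\alpha\lambda$ and $\epsilon_0=\frac12\min(\alpha\lambda,\tau)\le B/4$. Then

$$\operatorname{prox}_{\alpha r}(u)=\{u\}\ \text{ for }|u|\ge B,\qquad\operatorname{prox}_{\alpha r}(u)=\{0\}\ \text{ for }|u|\le\epsilon_0.\tag{23}$$

For the first identity, moving to a point with $|t|=\tau-\xi$, $\xi>0$, saves $\lambda\xi$ in the penalty but costs at least $(\alpha\lambda+\xi)^2/(2\alpha)>\lambda\xi$. For the second, $r(t)+(t^2-2tu)/(2\alpha)>0$ for all $t\ne0$. This follows from $|u|<\alpha\lambda$ when $|t|\le\tau$, and from $|u|\le\tau/2$ otherwise.

*The function.* Let $K$ be a large integer, and put $m=1/\theta>2$, $\mu=10B/(\alpha K)$ and $\epsilon=K^{-3}$. The constants in $O(1/K)$ below do not depend on $K$. Define $f(u,w)=f_1(u)+f_2(w)$ by

$$f_1(u)=-\mu u+\frac L2(u-B)_+^2,\qquad f_2''(w)=\epsilon\min(|w-w^*|,1)^{m-2},\qquad f_2(w^*)=f_2'(w^*)=0.$$

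Choose $w^*\ge B+1$ so large that $f_2(\tau)>\lambda\tau$. For large $K$, $f$ is convex and coercive, and $\nabla f$ is $L$-Lipschitz.

Let $F_i=f_i+r$. Then $w^*$ is the unique minimizer of $F_2$. Also $F_1(0)=0$, $\mu<\lambda$, and

$$F_1(u)\ge\lambda\tau-\mu B-\frac{\mu^2}{2L}=\lambda\tau-O(1/K)\quad\text{for }u\ge\tau.\tag{24}$$

So $\mathbf x^*=(0,w^*)$ is the unique global minimizer of $F$. Near $\mathbf x^*$ the function $g$ is convex, and

$$F(u,w)-F(\mathbf x^*)=\lambda|u|-\mu u+\frac{\epsilon|w-w^*|^m}{m(m-1)}.$$

There, subgradients have norm at least $\lambda-\mu$ if $u\ne0$, and at least $\epsilon|w-w^*|^{m-1}/(m-1)$ if $u=0$. This gives the KL exponent $1/m=\theta$ and proves item 1.

*The proximal gradient map.* The map $T=(T_1,T_2)$ acts coordinatewise. By (23), for large $K$,

$$T_1(u)=u+\alpha\mu\ \ (u\le-\tfrac32B),\qquad T_1(u)=0\ \ (|u|\le\tfrac12\epsilon_0),\qquad T_1(u)\ge B+\alpha\mu\ \ (u\ge B).\tag{25}$$

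On $[w^*-1,w^*)$, the map $T_2(w)=w-\alpha f_2'(w)$ is increasing and satisfies $w<T_2(w)<w^*$ and $T_2(w)\le w+\alpha\epsilon$.

*The first $K$ iterations.* Write $\mathbf x_k=(u_k,w_k)$, and let $\hat u_k$ be the first coordinate of $\mathbf y_k$. Take any $w_0\in(w^*-1,w^*-\frac12)$. Take any $u_0$ for which the scalar path (10) with $\mathbf e=\mu$ has $|\hat u_K|<\epsilon_0/2$. These initial points form a nonempty open set.

On this path $u_K=\hat u_K-\alpha\mu\beta_Kd_K$. By (9), for large $K$,

$$-11B\le u_K\le-\tfrac32B.$$

All earlier points lie to the left of $u_K$, so the first case of (25) applies to them. Hence the first coordinate contributes no more to $F(\mathbf z_{k+1})$ than to $F(\mathbf v_{k+1})$ for $k<K$. The same holds for $k=K$, because $T_1(\hat u_K)=0$ minimizes $F_1$.

During these iterations the second coordinate increases by at most $\alpha\epsilon(K+1)^2<\frac12$. Since $T_2$ is increasing, the second coordinate of $\mathbf z_{k+1}$ lies between that of $\mathbf v_{k+1}$ and $w^*$. So it too contributes no more to $F(\mathbf z_{k+1})$. By induction, both methods select $\mathbf z_{k+1}$ for all $k\le K$. In particular,

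$$u_{K+1}=0,\qquad\hat u_{K+1}=\beta_{K+1}|u_K|\ge B.$$

*The reference value.* For $k<K$, the decrease $F(\mathbf x_k)-F(\mathbf x_{k+1})$ is at most $\alpha\mu^2K+\epsilon=O(1/K)$. Moreover,

$$F(\mathbf x_K)-F(\mathbf x^*)=\lambda\tau+O(1/K),\qquad F(\mathbf x_{K+1})-F(\mathbf x^*)\le\epsilon.$$

Since $1-1/q_{k+1}\le\eta$, we have $c_{k+1}-F(\mathbf x_{k+1})\le\eta(c_k-F(\mathbf x_{k+1}))$. Iterating gives $c_K-F(\mathbf x_K)=O(1/K)$, and one more step gives

$$c_{K+1}-F(\mathbf x^*)\le\eta\lambda\tau+O(1/K).\tag{26}$$

As $\eta<1$, we can fix $K$ so large that the upper bound in (26) is smaller than the lower bound in (24).

*All later steps are rejected.* Suppose that $k\ge K+1$, $u_k=0$ and $\hat u_k\ge B$. By (25), the first coordinate of $\mathbf z_{k+1}$ is at least $B+\alpha\mu$. Since $F_2\ge F_2(w^*)$ everywhere, (24) and (26) give

$$F(\mathbf z_{k+1})>c_{K+1}\ge c_k\ge F(\mathbf v_{k+1}).$$

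Both methods therefore select $\mathbf v_{k+1}$, and $u_{k+1}=0$. By (2) and (8),

$$\hat u_{k+1}\ge\frac{t_k}{t_{k+1}}(B+\alpha\mu)\ge\Big(1-\frac2K\Big)\Big(1+\frac{10}K\Big)B\ge B.$$

This closes the induction.

*The rate.* For $k\ge K+1$, the error $\xi_k=w^*-w_k\in(0,1)$ satisfies

$$\xi_{k+1}=\xi_k-\frac{\alpha\epsilon}{m-1}\xi_k^{m-1}.$$

Thus $\xi_k\to0$ and $\xi_{k+1}^{2-m}-\xi_k^{2-m}\to\alpha\epsilon(m-2)/(m-1)>0$. Hence $\xi_k^m=\Theta(k^{-m/(m-2)})$, which is (5). ∎

The last proof localizes the energy argument of [3], which is also used in [1].

**Proof of Theorem 4.** Let $f$ and $g$ be convex on the open ball $\mathcal B$ of radius $\rho$ around $\mathbf x^*$. Either $\mathbf p_k=\mathbf x_k$ or $\mathbf p_k^+=\mathbf x_{k+1}$, so Lemma 1 gives $\mathbf p_k\to\mathbf x^*$. Thus $\mathbf x^*$ is critical, $F(\mathbf x^*)=F^*$, and $\mathbf x^*$ minimizes $F$ on $\mathcal B$.

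If $\mathbf x$, $\mathbf y$ and $\mathbf z=T(\mathbf y)$ all lie in $\mathcal B$, strong convexity of the proximal subproblem on $\mathcal B$ gives the standard inequality

$$2\alpha(F(\mathbf z)-F(\mathbf x))\le\|\mathbf x-\mathbf y\|^2-\|\mathbf x-\mathbf z\|^2.\tag{27}$$

Suppose first that $\mathbf x_k=\mathbf z_k$ only finitely often. Then $\mathbf x_{k+1}=T(\mathbf x_k)$ for all large $k$. The errors $F(\mathbf x_k)-F^*$ are eventually nonincreasing, and they are summable by (27) with $\mathbf x=\mathbf x^*$. Hence they are $o(1/k)$.

Now suppose that $\mathbf x_k=\mathbf z_k$ infinitely often. By (2), we can define

$$\mathbf U_k=t_{k-1}\mathbf z_k-(t_{k-1}-1)\mathbf x_{k-1}-\mathbf x^*=t_k\mathbf y_k-(t_k-1)\mathbf x_k-\mathbf x^*,$$

$$\mathcal E_k=2\alpha t_{k-1}^2(F(\mathbf x_k)-F^*)+\|\mathbf U_k\|^2.$$

Assume that $\mathbf x_k,\mathbf y_k,\mathbf z_{k+1}\in\mathcal B$. Apply (27) with $\mathbf y=\mathbf y_k$ and $\mathbf x=(1-1/t_k)\mathbf x_k+\mathbf x^*/t_k$, and multiply by $t_k^2$. Convexity and $F(\mathbf x_{k+1})\le F(\mathbf z_{k+1})$ then give $\mathcal E_{k+1}\le\mathcal E_k$.

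It remains to keep these points in $\mathcal B$. If $\mathbf y_k,\mathbf x_{k+1}\in\mathcal B$, then $F(\mathbf z_{k+1})\ge F(\mathbf x_{k+1})\ge F^*$. So (6) with $\mathbf x=\mathbf x^*$ gives $\sigma\|\mathbf z_{k+1}-\mathbf y_k\|^2\le\|\mathbf y_k-\mathbf x^*\|^2/(2\alpha)$. Consequently,

$$\|\mathbf z_{k+1}-\mathbf x^*\|\le C\|\mathbf y_k-\mathbf x^*\|,\qquad C=1+(1-\alpha L)^{-1/2}.\tag{28}$$

When $\mathbf x_k=\mathbf z_k$, we have $\mathbf U_k=t_{k-1}(\mathbf x_k-\mathbf x_{k-1})+\mathbf x_{k-1}-\mathbf x^*$. Hence $\mathcal E_k/t_k^2\to0$ along these indices. Choose such an index $k_1$ with

$$\frac{\sqrt{\mathcal E_{k_1}}}{t_{k_1}}<\frac\rho{2C},\qquad\|\mathbf x_k-\mathbf x^*\|<\frac\rho{2C}\quad\text{for all }k\ge k_1.$$

If $k\ge k_1$ and $\mathcal E_k\le\mathcal E_{k_1}$, then

$$\|\mathbf y_k-\mathbf x^*\|\le\|\mathbf x_k-\mathbf x^*\|+\|\mathbf U_k\|/t_k<\rho/C.$$

By (28), $\mathbf z_{k+1}\in\mathcal B$, so $\mathcal E_{k+1}\le\mathcal E_k$. By induction, $\mathcal E_k\le\mathcal E_{k_1}$ for all $k\ge k_1$. Since $t_{k-1}\ge k/2$, we conclude that $F(\mathbf x_k)-F^*\le2\mathcal E_{k_1}/(\alpha k^2)$. ∎
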